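\documentclass[10pt,conference]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage[T1]{fontenc}
\newcommand{\abs}[1]{\left| #1 \right|}
\newcommand{\aabs}[1]{\left\| #1 \right\|}
\newcommand{\EE}{\mathbf{E}}
\newcommand{\LL}{\mathbf{L}}
\DeclareMathOperator{\sur}{sur}
\DeclareMathOperator{\tg}{tag}
\DeclareMathOperator{\spn}{span}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\begin{document}

\title{On information inequalities for minimal\\
grammar-based codes with relative indexing}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine the linear inequalities satisfied by the length of the
minimal grammar-based code with D\k{e}bowski's local encoder. The code
minimizes over all admissible grammars and writes nonterminals as
relative indices in a monotone, asymptotically optimal prefix code. We
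take the joint code length of several strings to be the code length of
their concatenation in the best order. Consequences of monotonicity and
subadditivity then hold up to $O(\LL+\log n)$, where $n$ is the total
length and $\LL$ is the length of the longest repeat. Every other
linear inequality fails by $\Omega(n)$ on binary strings with
$\LL=O(\log n)$, whatever the order of concatenation. The reason is
that every monotone subadditive set function can be approximated, up to
scale, by joint code lengths.
\end{abstract}

\section{Introduction}
\label{secIntro}

The length of a compressed string is often used in place of its
algorithmic complexity. For a code $C$, the quantity that corresponds
to mutual information is the excess length
$$I^C(u:v):=\abs{C(u)}+\abs{C(v)}-\abs{C(uv)}.$$
D\k{e}bowski \cite{D07,D11} designed grammar-based codes \cite{KY} for
which this quantity can be analyzed. His local encoder writes each
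nonterminal as the distance to the rule that defines it, so a grammar
keeps its length when it is placed next to another one. The shortest
code of this kind is almost subadditive and almost monotone, with
errors controlled by the vocabulary size and by the length $\LL(w)$ of
the longest nonoverlapping repeat in the input $w$.

We ask which further laws of information this code obeys. For instance,
if $v$ carries nearly all the information about $u$, must a longer text
$vt$ carry at least some of it? Earlier work gives two points of
comparison.
\begin{enumerate}
\item Up to logarithmic terms, algorithmic complexity satisfies the
  same linear inequalities as Shannon entropy \cite{HRSV}. They include
  submodularity, have no finite basis for four or more strings
  \cite{Matus}, and admit space-bounded versions \cite{GRS}.
\item For compressors, such inequalities are usually assumed. Cilibrasi
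  and Vit\'anyi \cite{CV} postulate a weak form of submodularity in
  order to make the normalized compression distance a metric. Steudel,
  Janzing, and Sch\"olkopf \cite{SJS} base causal inference on
  submodularity. They prove
  $c(uv)+c(ut)\ge c(uvt)+c(u)-1$, with separators inserted, for the
  Lempel-Ziv phrase count $c$, and they experiment with the length of a
  greedy grammar in the same role.
\end{enumerate}
We know of no earlier description of all the linear inequalities for a
dictionary or grammar-based code.

In this article we give such a description for the code of \cite{D07}
minimized over all admissible grammars. When a set of strings is
measured by its best concatenation, the laws valid up to
$O(\LL(w)+\log\abs{w})$ are exactly the consequences of monotonicity
and subadditivity. The main step is to approximate an arbitrary
monotone subadditive set function, up to scale, by code lengths. The
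strings that do so are binary, have logarithmic repeats and linear
scale, and work for all orders of concatenation at once. In particular,
$I^C(u:v)$ and $I^C(u:t)$ can both be nearly $\abs{C(u)}$ while
$I^C(u:vt)$ is negligible, in contrast to the Lempel-Ziv inequality
above.

The proof exploits the fact that choosing the order of rules is a
minimum logarithmic arrangement problem, for which expanders are costly
\cite{CKLMPR}. We build strings from a common stock of words. Any set
$T$ of the strings can be generated by rules lying close together, but
a prescribed share of the words, depending on $T$, must then be fetched
from far away. For this we need partitions of a finite set such that
some subfamilies have small connected components while the others
expand. The idea comes from coset complexes \cite{KO}, and our
realization uses polynomials as in small-bias constructions
\cite{AGHP}. The lower bound cuts a grammar into pages, in the spirit
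of \cite{HK}, and combines the boundary argument of \cite{Charikar}
with incompressibility \cite{LV}.

Section \ref{secCodes} recalls the code and proves the valid
inequalities. Section \ref{secStrings} constructs the strings. Section
\ref{secBounds} bounds their code lengths from above (\ref{ssecUpper})
and from below (\ref{ssecLower}) and derives the characterization
(\ref{ssecMain}). Section \ref{secConclude} discusses its limits.

\section{Minimal codes and their profiles}
\label{secCodes}

\subsection{Local grammar encoders}

Let $\mathbb{X}=\{0,\dots,D-1\}$, $D\ge2$, and write $\log$ for
$\log_D$. An admissible grammar is a list $G=(\alpha_1,\dots,\alpha_V)$
of rules $A_i\to\alpha_i$ with
$\alpha_i\in(\mathbb{X}\cup\{A_{i+1},\dots,A_V\})^+$. It generates the
expansion of $A_1$. We put $\abs{G}:=\sum_i\abs{\alpha_i}$. An
occurrence of $A_j$ in $\alpha_i$ will be called a \emph{pointer} with
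\emph{gap} $j-i$.

As in \cite[Theorem 1]{D07}, we fix a prefix-free $D$-ary code for the
nonnegative integers whose length function $\ell$ is nondecreasing and
satisfies $\limsup_x\ell(x)/\log x=1$. The Kraft inequality gives
\begin{align}
\label{Kraft}
\ell(x)\ge\max\{1,\log(x+1)\}.
\end{align}
The local encoder spends $\ell(x)$ digits on a terminal $x$ and
$\ell(D+1+g)$ digits on a pointer with gap $g$. The end of a rule costs
$\ell(D)$, or $\ell(D+1)$ for the last rule. Denote the total by
$\aabs{G}$, so that $V\le\abs{G}\le\aabs{G}$.

Throughout the article, $C$ is the resulting minimal code. That is,
$\abs{C(v)}$ is the minimum of $\aabs{G}$ over all admissible grammars
generating $v$. We put $\abs{C(v)}:=0$ for empty $v$. Universality of
such codes is treated in \cite{D07,D11,D22} and will not be used here.

\subsection{Singular nonterminals and phrases}

Let $G$ be a minimal grammar for $v$. Every nonterminal occurs in the
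derivation tree, because deleting unused rules increases no gap. We
call a nonterminal, its rule, and its node \emph{singular} if it labels
exactly one node of the tree, and \emph{plural} otherwise.

Nodes with the same label span disjoint segments of $v$. Hence the
expansion of a plural nonterminal is a repeat, and both the expansion
and the right-hand side have length at most $\LL(v)$. The parent of a
singular node is singular, so plural rules contain only terminals and
plural nonterminals.

Those children of singular nodes which are terminals or plural will be
called \emph{phrases}. The phrases partition $v$. Each of them is a
separate symbol occurrence in a singular rule, so it can be edited with
no effect on the rest of $v$.

\begin{lemma}
\label{lemEdit}
For all strings $x,y,z$,
\begin{align}
\label{Delete}
\abs{C(xz)}&\le\abs{C(xyz)}+O(\LL(xyz)),\\
\abs{C(xyz)}&\le\abs{C(xz)}+\abs{C(y)}\nonumber\\
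\label{Insert}
&\qquad+O(\LL(xz)+\log(\abs{xz}+2)).
\end{align}
\emph{Remark:} These are versions of the cropping and joining bounds in
\cite[Theorem 2]{D07}. We give a proof because we need interior
segments, and because the expansion of a singular nonterminal need not
be a repeat.
\end{lemma}
\begin{IEEEproof}
We may assume that $y$ and $xz$ are nonempty. In a minimal grammar for
$xyz$, spell out in terminals the at most two phrases that straddle an
end of $y$. Erase the phrases inside $y$. Then repeatedly delete each
empty singular rule together with the only pointer to it. No gap grows,
which proves (\ref{Delete}).

In a minimal grammar for $xz$, spell out the phrase that straddles the
junction, if there is one. Append the rules of a minimal grammar for
$y$, and insert at the junction a pointer to the first of them. Its gap
is at most $\abs{C(xz)}=O(\abs{xz})$, and the other gaps do not change.
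This proves (\ref{Insert}).
\end{IEEEproof}

\subsection{The valid inequalities}

Let $[k]:=\{1,\dots,k\}$. For a tuple $u_1,\dots,u_k\in\mathbb{X}^+$ we
always write $w:=u_1\cdots u_k$ and $n:=\abs{w}$.

\begin{definition}
An \emph{arrangement} of $S\subset[k]$ is a concatenation of the
strings $u_i$, $i\in S$, each taken once, in any order. The
\emph{profile} of the tuple is the set function
$$\Phi(S):=\min\{\abs{C(v)}:v\text{ is an arrangement of }S\}.$$
\end{definition}
For two strings, this way of removing the dependence on order appears
in \cite{CV}, where it is credited to de Rooij.

\begin{definition}
$\mathcal{S}_k$ is the cone of real functions $f$ on the subsets of
$[k]$ such that $f(\emptyset)=0$ and, for all disjoint $S$ and $T$,
\begin{align}
\label{Cone}
f(S)\le f(S\cup T)\le f(S)+f(T).
\end{align}
\end{definition}

\begin{theorem}
\label{theoValid}
For fixed $k$, every profile satisfies inequalities (\ref{Cone}) up to
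$O(\LL(w)+\log(n+2))$.
\end{theorem}
\begin{IEEEproof}
Two nonoverlapping copies of a string in an arrangement $v$ contain at
most $k-1$ junctions in total. The string therefore splits into at most
$k$ pieces, each a nonoverlapping repeat in $w$. Thus
$\LL(v)\le k\LL(w)$. The left inequality follows by applying
(\ref{Delete}) at most $k$ times, starting from the best arrangement of
$S\cup T$. The right one follows by joining the best arrangements of
$S$ and $T$ with (\ref{Insert}).
\end{IEEEproof}

\section{Strings with a prescribed profile}
\label{secStrings}

Fix an integer-valued $f\in\mathcal{S}_k$ with $J:=f([k])\ge1$, and put
$m:=k+J$. Let $H$ be the $m!$-th power of an integer and define
$$d:=2^mH^{1-1/m},\qquad \delta:=3(k+1)Jd/H.$$
Then $d$ is an integer, $d>m$, $d\ge4$, and $\delta\to0$ as
$H\to\infty$. We assume $\delta\le1/2$. Next we fix a positive integer
$R$.

The asymptotic parameter is a prime $p\to\infty$, and all claims about
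the construction are made for sufficiently large $p$. Implied constants
may depend on the encoder, $f$, $H$, and $R$. We write $O_*(\cdot)$
when the constant does not depend on $R$, although the threshold for
$p$ may.

\subsection{Cells and boxes}

Take the set of $m$ coordinates $\mathbb{A}:=[k]\cup\{1',\dots,J'\}$.
Unprimed coordinates will correspond to strings and primed ones to
kinds of words.

\begin{definition}
The \emph{hard} sets are the sets $T\cup\{j'\}$ with $T\subset[k]$ and
$1\le j\le f(T)$. A subset of $\mathbb{A}$ is \emph{easy} if it
contains no hard set.
\end{definition}
Singletons are easy. By monotonicity of $f$, so is
$$E_S:=S\cup\{j':f(S)<j\le J\}\quad\text{for each }S\subset[k].$$

For a hard set $F$ and $t\in\mathbb{F}_p^{\mathbb{A}}$, let
$\psi_F(t)\in\mathbb{F}_p^H$ list the values of the $H$ monomials in
$(t_a)_{a\in F}$ whose exponents are all smaller than $H^{1/\abs{F}}$.
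For $E\subset\mathbb{A}$, put
$$U_E(t):=\spn\{\psi_F(\tilde t):F\text{ hard},\
\tilde t=t\text{ outside }E\}.$$
This space does not depend on $(t_a)_{a\in E}$. When the coordinates
outside $E$ are fixed, $\psi_F$ is a linear function of
$H^{\abs{F\cap E}/\abs{F}}$ monomials. If $E$ is easy, this number is
at most $H^{1-1/m}$ for each hard $F$, and so $\dim U_E(t)\le d$.

Fix a subspace $U_0\subset\mathbb{F}_p^H$ of dimension $d$. For each
$a\in\mathbb{A}$ choose a space $U_a^+(t)$ of dimension exactly $d$,
independent of $t_a$, such that
$U_{\{a\}}(t)\subset U_a^+(t)\subset U_{\{a\}}(t)+U_0$.

\begin{definition}
Let $\Omega:=\mathbb{F}_p^{\mathbb{A}}\times\mathbb{F}_p^H$. The
\emph{$a$-cell} and the \emph{$E$-box} of a point $(t,x)$ are,
respectively,
\begin{align*}
&\{(\tilde t,\tilde x):\tilde t=t\text{ outside }\{a\},\
  \tilde x-x\in U_a^+(t)\},\\
&\{(\tilde t,\tilde x):\tilde t=t\text{ outside }E,\
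  \tilde x-x\in U_E(t)+U_0\}.
\end{align*}
\end{definition}

For each $a$, the $a$-cells partition $\Omega$ into
$\nu:=p^{m+H-d-1}\le p^{H-2}$ sets of size $p^{d+1}$. The $E$-boxes
also partition $\Omega$, and each of them is a union of $a$-cells for
every $a\in E$. If $E$ is easy, a box has at most $p^{m+2d}\le p^{3d}$
points. For a hard set, no small set of points is even approximately
closed in this way.

\begin{lemma}
\label{lemThin}
Put $\gamma:=p^{-1/(3m)}$. Let $F$ be hard and let $Y\subset\Omega$
satisfy $0<\abs{Y}\le p^{H-1}$. Then for some $a\in F$ there is an
$a$-cell $Z$ with $0<\abs{Y\cap Z}\le\gamma\abs{Z}$.
\end{lemma}
\begin{IEEEproof}
Expectations, inner products, and norms refer to uniform distributions.
Let $\varphi$ be the indicator of $Y$. Let $\Pi_a$ be the operator of
averaging over $a$-cells, and let $\Pi$ be the product of the $\Pi_a$,
$a\in F$, in any order. If the claim fails then
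$\Pi_a\varphi\ge\gamma\varphi$ pointwise for all $a\in F$. Hence
\begin{align}
\label{Stay}
\langle\varphi,\Pi\varphi\rangle\ge\gamma^m\,\EE\varphi
=p^{-1/3}\,\EE\varphi.
\end{align}

Write $\varphi_\xi(t)$, $\xi\in\mathbb{F}_p^H$, for the Fourier
coefficients of $x\mapsto\varphi(t,x)$. On the $\xi$-th coefficient,
$\Pi_a$ acts by averaging over $t_a$ and multiplying by the indicator
of $\xi\perp U_a^+(t)$. Since $\psi_F(t)\in U_a^+(t)$, we obtain
$$\abs{(\Pi\varphi)_\xi(t)}\le
\mathbf{1}\{\xi\cdot\psi_F(t)=0\}\;\EE_{t_F}\abs{\varphi_\xi(t)},$$
where $t_F:=(t_a)_{a\in F}$. The first factor depends only on $t_F$,
and the second does not depend on $t_F$.

For $\xi\ne0$, the polynomial $\xi\cdot\psi_F$ is nonzero and has
degree at most $mH$. By the Schwartz-Zippel lemma it vanishes on a
fraction at most $mH/p$ of its arguments. Thus
$\aabs{(\Pi\varphi)_\xi}_2\le\sqrt{mH/p}\,\aabs{\varphi_\xi}_2$. For
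$\xi=0$ we have $0\le\varphi_0\le\abs{Y}/p^H\le1/p$ and
$\EE(\Pi\varphi)_0=\EE\varphi$. Parseval's identity now gives
$$\langle\varphi,\Pi\varphi\rangle\le
\bigl(1/p+\sqrt{mH/p}\bigr)\,\EE\varphi,$$
which contradicts (\ref{Stay}).
\end{IEEEproof}

\subsection{Tokens}

We now thin out $\Omega$ so that the expansion becomes nearly lossless.
A \emph{family} $\mathcal{Z}=(\mathcal{Z}_1,\dots,\mathcal{Z}_k)$
consists of sets $\mathcal{Z}_i$ of $i$-cells, and its size is
$\sum_i\abs{\mathcal{Z}_i}$. For $\omega\in\Omega$, let
$T_{\mathcal{Z}}(\omega)$ be the set of $i\in[k]$ such that the
$i$-cell of $\omega$ belongs to $\mathcal{Z}_i$. For $j\in[J]$, put
$$Y_j(\mathcal{Z}):=\{\omega:f(T_{\mathcal{Z}}(\omega))\ge j\}.$$
The \emph{surplus} $\sur_j(Y)$ of a set $Y$ is $\abs{Y}$ minus the
number of $j'$-cells that meet $Y$. It is nondecreasing in $Y$.

\begin{lemma}
\label{lemTokens}
Put $Q:=\lceil\log^2p\rceil$ and $\Lambda:=p^{H-d-2}$. There is a set
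$\Omega_0\subset\Omega$ such that
\begin{enumerate}
\item every cell contains between $Q/2$ and $2Q$ points of $\Omega_0$,
\item $\sur_j(Y_j(\mathcal{Z})\cap\Omega_0)\le4mHs$ for every $j\in[J]$
  and every family $\mathcal{Z}$ of size $s\le\Lambda$.
\end{enumerate}
\end{lemma}
\begin{IEEEproof}
Include each point in $\Omega_0$ independently with probability
$Q/p^{d+1}$. By the Chernoff bound, the first property fails with
probability at most $2m\nu\exp(-Q/8)=o(1)$.

The second property is trivial for $s=0$. Fix $j$ and a family
$\mathcal{Z}$ with $1\le s\le\Lambda$. The set $Y_j(\mathcal{Z})$ is
covered by $s$ cells, so it has at most $p^{H-1}$ points. Split it into
at most $2^k$ parts according to the value $T$ of
$T_{\mathcal{Z}}(\omega)$. For each part, $T\cup\{j'\}$ is hard.
Exhaust the part by repeatedly removing its intersection with a cell
supplied by Lemma \ref{lemThin}. No cell is used twice for one part,
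and each $i$-cell used belongs to $\mathcal{Z}_i$.

Let $Y'$ be the set of points removed with unprimed cells, and let
$Y''$ be the set of those removed with $j'$-cells. For every $j'$-cell
$Z$,
$$\abs{Y'}\le2^k\gamma p^{d+1}s,\qquad
\abs{Y''\cap Z}\le2^k\gamma p^{d+1}.$$
The counts $\eta:=\abs{Y'\cap\Omega_0}$ and
$\eta_Z:=\abs{Y''\cap Z\cap\Omega_0}$ are independent binomial
variables, and the surplus is at most $\eta+\sum_Z(\eta_Z-1)_+$.

Put $\mu:=2^k\gamma Q$ and $\theta:=1/(\mu Q)\ge p^{1/(4m)}$. Then
$\EE\eta\le\mu s$, so $\EE\theta^\eta\le\exp(\theta\mu s)\le e^s$. The
means $\mu_Z:=\EE\eta_Z$ satisfy $\mu_Z\le\mu$ and $\sum_Z\mu_Z\le Qs$.
As $\theta\mu_Z\le1$,
$$\EE\theta^{(\eta_Z-1)_+}\le
1+\sum_{r\ge2}\frac{\theta^{r-1}\mu_Z^r}{r!}\le1+\theta\mu_Z^2.$$
The product of these bounds is at most $\exp(\theta\mu Qs)=e^s$. By
Markov's inequality, the surplus exceeds $4mHs$ with probability at
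most $(e^2p^{-H})^s$. There are at most $(k\nu)^s$ families of size
$s$. The second property therefore fails with probability at most
$J\sum_{s\ge1}(ke^2p^{-2})^s=o(1)$.
\end{IEEEproof}

We fix such a set $\Omega_0$ and call its points \emph{tokens}. Put
$$N:=\abs{\Omega_0},\qquad M:=NH\log p.$$
Since $Q\nu/2\le N\le2Q\nu$, we have $\nu=o(N)$ and $M\le p^{H-1}$.

\subsection{Letters, words, and sentences}

For a binary string $b=b_1\cdots b_r$, write
$\hat b:=b_10b_20\cdots b_r0$. Put $\tau:=\lceil8H\log_2p\rceil$.
Choose a binary string $\zeta$ of length $RJ\nu\tau$ whose plain
algorithmic complexity given $p$ is at least $\abs{\zeta}$. Such a
string exists by counting.

Cut $\zeta$ into blocks $b$ of length $\tau$, and call the strings
$110\hat b$ \emph{letters}. Their common length is $\sigma:=2\tau+3$.
The index of a letter can be written with $\lceil\tau/8\rceil$ bits. In
particular the letters are distinct, since otherwise one block of
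$\zeta$ could be replaced by two indices.

For each $j\in[J]$ and each $j'$-cell $Z$, form a \emph{word} $z(Z)$ by
concatenating $R$ letters, using every letter once in all. For a token
$\omega$, let $z_j(\omega)$ be the word of its $j'$-cell. Number the
tokens within each cell, and let $\rho_j(\omega)\in[2Q]$ be the number
of $\omega$ in its $j'$-cell. For $(i,q,\rho)\in[k]\times[R]\times[2Q]$,
choose distinct strings $\tg(i,q,\rho)$ of the form $\hat b$ and of a
common length $O(\log\log p)$.

For each $i\in[k]$, fix an order $\prec_i$ of the tokens in which every
$i$-cell is contiguous.

\begin{definition}
\emph{Sentence} $(i,q,\omega)$ is the string
$$z_1(\omega)\tg(i,q,\rho_1(\omega))\cdots
z_J(\omega)\tg(i,q,\rho_J(\omega)).$$
\emph{Chapter} $(i,q)$ is the concatenation of sentences $(i,q,\omega)$
over all tokens in the order $\prec_i$. String $u_i$ is the
concatenation of chapters $(i,1),\dots,(i,R)$.
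\end{definition}
Thus $n=\Theta(M)$ and $\log n=\Theta(\log p)$.

\begin{lemma}
\label{lemRepeat}
In any arrangement $v$, a string that occurs twice contains letters of
at most one word. Moreover, $\LL(v)=O(\log p)$.
\end{lemma}
\begin{IEEEproof}
The pattern $11$ occurs only at the beginnings of letters, so letters
occur only where we have put them. The last letter of a word and the
tag after it determine $j$, $\omega$, $i$, and $q$. Hence they occur
together only once. A segment containing letters from two different
word occurrences contains such a pair, so it is not a repeat. This
applies to every segment longer than three words with their tags.
\end{IEEEproof}

\section{Bounds for the code lengths}
\label{secBounds}

In the first two subsections, $S\subset[k]$ is nonempty and $v$ is any
arrangement of $S$ for the strings just constructed.

\subsection{The upper bound}
\label{ssecUpper}

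\begin{theorem}
\label{theoUpper}
$\abs{C(v)}\le(f(S)+\delta+o(1))M$.
\end{theorem}
\begin{IEEEproof}
For $i\in S$, $q\in[R]$, $j\in[J]$, and tokens $\omega$, we use the
following rules, where $Z$ is the $j'$-cell of $\omega$:
\begin{gather*}
A'[i,j,\omega]\to A''[j,\omega],\qquad A''[j,\omega]\to A[Z],\\
A[Z]\to z(Z).
\end{gather*}
The rule for a further nonterminal $A[i,q,\omega]$ is sentence
$(i,q,\omega)$ with each word $z_j(\omega)$ replaced by
$A'[i,j,\omega]$. If $\omega$ has a $\prec_i$-successor $\omega^+$ in
its $i$-cell, this rule ends with the additional symbol
$A[i,q,\omega^+]$. The start rule lists, in the order required by $v$,
the symbols $A[i,q,\omega]$ for which $\omega$ is first in its
$i$-cell.

After the start rule we go through the $E_S$-boxes. For each box we
write, in this order:
\begin{enumerate}
\item for each $i\in S$, each $i$-cell in the box, and each of its
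  tokens $\omega$ in the order $\prec_i$, the $R$ rules $A[i,q,\omega]$
  followed by the $J$ rules $A'[i,j,\omega]$;
\item the rules $A''[j,\omega]$ for the tokens in the box;
\item the rules $A[Z]$ for the $j'$-cells in the box with $j>f(S)$.
\end{enumerate}
The rules $A[Z]$ with $j\le f(S)$ come after all the boxes. Every
pointer leads forward, so the grammar is admissible. It has $O(N)$
rules, of which $O(p^{3d})$ belong to any one box.

The start rule and the rules $A[Z]$ cost $O(\nu\log p)=o(M)$. The rules
$A[i,q,\omega]$ have bounded gaps and cost $O(N\log\log p)=o(M)$. The
rule ends cost $O(N)$. Among the pointers in the rules $A'$ and $A''$,
exactly $f(S)N$ leave their box, and each costs at most
$(H+o(1))\log p$. The others number at most $(k+1)JN$, and each costs
at most $(3d+o(1))\log p$. Adding these terms gives the claim.
\end{IEEEproof}

\subsection{The lower bound}
\label{ssecLower}

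We show that no grammar can avoid paying for about $f(S)N$ long
pointers.

\begin{theorem}
\label{theoLower}
$\abs{C(v)}\ge(f(S)-\delta-O_*(1/R))M$.
\end{theorem}
\begin{IEEEproof}
Let $G$ be a minimal grammar for $v$. By Theorem \ref{theoUpper},
$\abs{G}\le\aabs{G}\le(J+1)M\le p^H$.

\emph{Step 1: Pages.} Put $P:=\Lambda/p=p^{H-d-3}$. Cut the list of
rules after every $P$-th rule, with a uniformly random offset, and call
the pieces \emph{pages}. A pointer is \emph{external} if it leads to
another page, and \emph{internal} otherwise. A pointer with gap smaller
than $P/p$ is external with probability at most $1/p$. By
(\ref{Kraft}), any other pointer costs at least $(H-d-4)\log p$. Since
$\abs{G}/p=o(N)$, we can fix an offset for which the number $X$ of
external pointers satisfies
\begin{align}
\label{External}
X\le\frac{\aabs{G}}{(H-d-4)\log p}+o(N)=O_*(N).
\end{align}

\emph{Step 2: Sites and fragments.} List the phrases written on a given
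page in the order of their occurrence in $v$. Cut the list into batches
of $\Lambda$ phrases, the last one possibly shorter, and call the
batches \emph{sites}. At most $\abs{G}/\Lambda$ sites are not first on
their page. There are at most $\abs{G}/P+2$ pages, so there are $o(N)$
sites.

The \emph{fragment} $G_c$ of site $c$ is a copy of its page from which
we erase the phrases of other sites and the external pointers to
singular nonterminals. Rules may become empty, but they keep their
places, so no gap changes. Expansions in $G_c$ are defined by the usual
recursion, with the remaining external pointers keeping the expansions
they have in $G$. All these pointers lead to plural nonterminals. Let
$X_c$ be their number, and let $\aabs{G_c}$ be the cost of the symbols
and rule ends in $G_c$.

The fragments of one page share only the plural rules, at most $P$
internal pointers to singular nonterminals, and at most $P$ rule ends.
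By Lemma \ref{lemRepeat}, this common part has $O(P\log p)$ symbols and
costs $O(P\log^2p)$. As $(\abs{G}/\Lambda)P\log^2p=o(N)$, we get
\begin{align}
\label{Fragments}
\sum_cX_c\le X+o(N),\quad \sum_c\aabs{G_c}\le\aabs{G}+o(N).
\end{align}
Let $\pi_c$ be the number of distinct words that occur in the expansion
of some rule of $G_c$. We will bound $\sum_c\pi_c$ from both sides.

\emph{Step 3: A fragment contains few words that it does not import.}
Say that a letter is \emph{born} in $G_c$ if it occurs in the expansion
of a rule of $G_c$ across the boundary between two adjacent symbols of
that rule. Let $b_c$ be the number of distinct letters born in $G_c$.

By Lemma \ref{lemRepeat}, at most $X_c$ words have a letter inside the
expansion of an external pointer of $G_c$. Consider any other word
counted by $\pi_c$. Descending to the lowest rule that covers an
occurrence of one of its letters shows that this letter is born in
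$G_c$. Different words have no letters in common, so
\begin{align}
\label{Present}
\pi_c\le X_c+b_c/R.
\end{align}

To bound $b_c$, we describe $\zeta$, given $p$, by the following data.
\begin{enumerate}
\item The fragment $G_c$, with its integers written in the Elias gamma
  code \cite{Elias} and an end mark. By (\ref{Kraft}) this takes
  $O_*(\aabs{G_c})$ bits. It reveals which pointers are external.
\item For each external pointer, the first $\sigma$ and the last
  $\sigma$ digits of its expansion, or all of it if it is shorter. This
  takes $O_*(\tau X_c)$ bits.
\item The number $b_c$, in $\tau$ bits. Then, for each letter born in
  $G_c$, its index, a boundary that it crosses, and its offset from
  that boundary. This takes at most $\tau/2$ bits per letter, since
  there are at most $p^H$ letters and at most $p^H$ boundaries.
\item The blocks of $\zeta$ for all other letters, verbatim.
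\end{enumerate}
From the first two items we compute the $\sigma$-digit prefixes and
suffixes of all expansions in $G_c$, starting with the last rule. They
determine the $\sigma$ digits on either side of each boundary, as far
as the expansion of its rule extends. The third item then yields the
letters born in $G_c$.

Since $\zeta$ is incompressible,
$b_c\tau/2=O_*(\aabs{G_c}+\tau X_c+\tau)$. Summing over the sites and
using (\ref{External}) and (\ref{Fragments}), we find
$\sum_cb_c=O_*(N)$. With (\ref{Present}) this gives
\begin{align}
\label{Few}
\sum_c\pi_c\le X+O_*(N/R).
\end{align}

\emph{Step 4: Most sentences of some chapter stay at one site.} Call a
boundary between consecutive digits of $v$ a \emph{break} in two cases:
when it is an end of the span of a singular node entered by an external
pointer, and when it is the right end of the last phrase of a site.
There are at most $2X+o(N)=O_*(N)$ breaks.

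Let $I$ be a nonempty segment of $v$ with no interior break, and let
$y$ be the lowest singular node whose span contains $I$. Any singular
node strictly below $y$ whose span meets $I$ has an end in the interior
of $I$, so it is entered by an internal pointer. Hence all phrases
meeting $I$ are written on the page of $y$. They are consecutive in the
list of that page, so they belong to a single site $c$, which we call
the site of $I$. Neither these phrases nor the pointers leading to them
from $y$ are erased in $G_c$. Therefore every word inside $I$ is
counted by $\pi_c$.

For each $i\in S$, select a chapter $(i,q_i)$ with the fewest interior
breaks. It has $O_*(N/R)$ of them. Call a token $\omega$ \emph{good} if
none of the sentences $(i,q_i,\omega)$, $i\in S$, has an interior
break. All but $O_*(N/R)$ tokens are good.

\emph{Step 5: The fragments contain many words.} For a good token
$\omega$, let $T_c(\omega)$ be the set of $i\in S$ such that sentence
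$(i,q_i,\omega)$ has site $c$. As $c$ varies, the nonempty sets
$T_c(\omega)$ partition $S$. Put
$$Y_{c,j}:=\{\omega\text{ good}:f(T_c(\omega))\ge j\},
\quad j\in[J].$$
Subadditivity of $f$ yields
\begin{align}
\sum_{c,j}\abs{Y_{c,j}}
&=\sum_{\omega\text{ good}}\sum_cf(T_c(\omega))\nonumber\\
\label{Demand}
&\ge f(S)N-O_*(N/R).
\end{align}

Let $\mathcal{Z}^c_i$ consist of the $i$-cells of the good tokens
$\omega$ with $i\in T_c(\omega)$, and let $s_c$ be the size of the
family $\mathcal{Z}^c$. A sentence occurs only once in $v$, so it does
not fit inside a phrase. Thus some phrase of $c$ begins in each
sentence with site $c$, which shows that $s_c\le\Lambda$.

Furthermore, the sentences of one $i$-cell form a segment of chapter
$(i,q_i)$. The number of their sites exceeds the number of interior
breaks of that segment by at most one. Hence
\begin{align}
\label{Sizes}
\sum_cs_c\le k\nu+O_*(N/R)=O_*(N/R).
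\end{align}

Since $T_c(\omega)\subset T_{\mathcal{Z}^c}(\omega)$ and $f$ is
monotone, we have $Y_{c,j}\subset Y_j(\mathcal{Z}^c)\cap\Omega_0$. By
Lemma \ref{lemTokens}, there are at least $\abs{Y_{c,j}}-4mHs_c$
distinct words $z_j(\omega)$ with $\omega\in Y_{c,j}$. Each of them
lies in a sentence with site $c$ and so is counted by $\pi_c$.
Different values of $j$ give different words. From (\ref{Demand}) and
(\ref{Sizes}) we conclude that
\begin{align}
\label{Many}
\sum_c\pi_c\ge f(S)N-O_*(N/R).
\end{align}

Comparing (\ref{Few}) with (\ref{Many}) gives $X\ge f(S)N-O_*(N/R)$.
Now (\ref{External}) implies
$$\aabs{G}\ge\Bigl(1-\frac{d+4}{H}\Bigr)
\bigl(f(S)-O_*(1/R)\bigr)M,$$
and $f(S)(d+4)/H\le2Jd/H\le\delta$ completes the proof.
\end{IEEEproof}

\subsection{Characterization of the inequalities}
\label{ssecMain}

\begin{theorem}
\label{theoRealize}
Let $f\in\mathcal{S}_k$ and $\epsilon>0$. There is a sequence of tuples
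$(u_1,\dots,u_k)$ of binary strings with $n\to\infty$ and
$\LL(w)=O(\log n)$, and there are numbers $M=\Theta(n)$, such that
$$\bigl|\,\abs{C(v)}-f(S)M\,\bigr|\le\epsilon M$$
for every $S\subset[k]$ and every arrangement $v$ of $S$. The implied
constants may depend on $f$, $\epsilon$, and the encoder.
\end{theorem}
\begin{IEEEproof}
The cone $\mathcal{S}_k$ is defined by finitely many inequalities with
integer coefficients, so its nonzero rational points are dense in it.
After rescaling $M$ and $\epsilon$, we may therefore assume that $f$ is
nonzero and integer-valued. Choose $H$ so that
$\delta\le\min\{\epsilon,1\}/2$. Then choose $R$ so that the term
$O_*(1/R)$ in Theorem \ref{theoLower} is at most $\epsilon/2$. Let
$p\to\infty$ and apply Lemma \ref{lemRepeat} and Theorems
\ref{theoUpper} and \ref{theoLower}.
\end{IEEEproof}

\begin{theorem}
\label{theoMain}
For any $k$ and real coefficients $(\beta_S)_{S\subset[k]}$, the
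following conditions are equivalent.
\begin{enumerate}
\item[(i)] $\sum_S\beta_Sf(S)\ge0$ for all $f\in\mathcal{S}_k$.
\item[(ii)] For all tuples of nonempty strings,
  $$\sum_S\beta_S\Phi(S)\ge-O(\LL(w)+\log(n+2)).$$
\item[(iii)] $\liminf n^{-1}\sum_S\beta_S\Phi(S)\ge0$ along every
  sequence of tuples of binary strings with $n\to\infty$ and
  $\LL(w)=O(\log n)$.
\end{enumerate}
If $\Phi(S)$ is replaced by the code length of the arrangement in
increasing order of indices, then (iii) still implies (i) for every
$k$, and the three conditions remain equivalent for $k\le3$.
\end{theorem}
\begin{IEEEproof}
Under (i), the Farkas lemma expresses the linear form as a nonnegative
combination of inequalities (\ref{Cone}). Hence (ii) follows from
Theorem \ref{theoValid}. Clearly (ii) implies (iii). If (i) fails for
some $f$, Theorem \ref{theoRealize} with a small enough $\epsilon$
gives tuples on which the form is at most $-\Omega(n)$, for every
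choice of arrangements. So (iii) fails in both versions.

For the increasing order, monotonicity follows from (\ref{Delete}) as
before. If $k\le3$, one of any two disjoint nonempty subsets of $[k]$
is a singleton, so subadditivity follows from (\ref{Insert}).
\end{IEEEproof}

We finish with three special cases. The normalized compression distance
of \cite{CV} is
$$\mathrm{NCD}(u,v):=
\frac{\abs{C(uv)}-\min\{\abs{C(u)},\abs{C(v)}\}}
{\max\{\abs{C(u)},\abs{C(v)}\}}.$$

\begin{corollary}
For every $\epsilon>0$ and $k\ge2$, each of the following holds along
some sequence of tuples of binary strings with $n\to\infty$,
$\LL(w)=O(\log n)$, and all individual code lengths of order $n$.
\begin{enumerate}
\item For three strings $u,v,t$, both $I^C(u:v)$ and $I^C(u:t)$ exceed
  $(1-\epsilon)\abs{C(u)}$, whereas $I^C(u:vt)<\epsilon\abs{C(u)}$.
\item $\abs{C(u_iu_j)}\le(1+\epsilon)\abs{C(u_1)}$ for all $i\ne j$,
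  whereas $\abs{C(u_1\cdots u_k)}\ge(k/2-\epsilon)\abs{C(u_1)}$.
\item $\abs{\mathrm{NCD}(u_i,u_j)-\Delta_{ij}}<\epsilon$ for all
  $i\ne j$, where $(\Delta_{ij})$ is any prescribed symmetric
  $k\times k$ matrix with entries in $[0,1]$.
\end{enumerate}
\end{corollary}
\begin{IEEEproof}
Apply Theorem \ref{theoRealize} with a sufficiently small error. For
the first two claims take $f(S)=\lceil\abs{S}/2\rceil$. For the third,
take $f(\{i\})=1$, $f(\{i,j\})=1+\Delta_{ij}$, and $f(S)=2$ for
$\abs{S}\ge3$. These functions satisfy (\ref{Cone}).
\end{IEEEproof}

\section{Conclusion}
\label{secConclude}

Cropping and joining of grammars, the two operations behind the bounds
of \cite{D07}, account for every linear law of the profile $\Phi$. At
the precision considered here, the minimal code is not submodular, and
its compression distance obeys no triangle inequality. Logarithmic
repeats make the error terms of the valid laws small, but they do not
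restore any other law. Our strings are specially constructed, and we
make no claim about the typical output of a fixed stationary source.

Two questions are left open. The first concerns a fixed order of
concatenation and $k\ge4$. Theorem \ref{theoMain} excludes every law
that does not follow from (\ref{Cone}), but we have not proved
subadditivity for crossing sets. The simplest case compares
$\abs{C(u_1u_2u_3u_4)}$ with $\abs{C(u_1u_3)}+\abs{C(u_2u_4)}$.

The second concerns other measures of grammar length. Our proof depends
on relative indices and on minimization over all admissible grammars.
It does not determine the inequalities for the Yang-Kieffer length, for
flat grammars, or for the absolute indices used in \cite{D22}.

\end{document}
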